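# Refinements of the Chernoff Bound for Nonidentical Bernoulli Variables Driven by a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bernoulli variables with parameters $p_1,\dots,p_n$ that are read off a Markov chain whose consecutive states have maximal correlation at most $\lambda$. We find, in closed form, the optimal exponential tail bound for their sum in terms of $\lambda$, $n^{-1}\sum p_i$ and $n^{-1}\sum p_i^2$.

Under dependence, the order of the $p_i$ also matters. We find the exact maximum probability that all the variables equal one, for every sequence of parameters in $(0,1)$. We also find the exact maximum of the moment generating function when consecutive odds differ by a factor of at most $\lambda^{-2}$. Finally, for parameters bounded away from 0 and 1, we determine up to constant factors how much the order lowers the worst-case log moment generating function at a fixed positive argument. Apart from a bounded term, this gain is at most quadratic in the increments $p_{i+1}-p_i$ for general chains. For stationary reversible chains with nonnegative spectrum, it is comparable to the total variation $\sum|p_{i+1}-p_i|$.

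*Key words:* Chernoff bound, Bernoulli random variable, Markov chain, maximal correlation, expander walk

---

## 1 Original Bounds and Markov Dependence

Let $Y_1,\dots,Y_n$ be a Markov chain, not necessarily homogeneous or stationary, and let $0<\lambda<1$. We call it a *$\lambda$-chain* if
$$|\mathrm{Cov}(f(Y_i),g(Y_{i+1}))|\le\lambda\sqrt{\mathrm{Var}f(Y_i)\,\mathrm{Var}\,g(Y_{i+1})}$$
for all $i$ and all square-integrable $f,g$. An example is the stationary random walk on a graph whose nontrivial normalized eigenvalues lie in $[-\lambda,\lambda]$.

Let $X_i$ be the indicator of an event $\{Y_i\in S_i\}$ of probability $p_i\in[0,1]$, and put
$$q_i=1-p_i,\qquad X=\sum_{i=1}^nX_i,\qquad p=\frac1n\sum_{i=1}^np_i,\qquad \nu=\frac1n\sum_{i=1}^np_i^2 .$$
Let $m=(1+\delta)np$ with $\delta>0$. To exclude degenerate cases, we assume $m<n$ and $\nu<p$.

For independent variables, Xia (2008) gave two bounds $P\{X>m\}\le\theta^n$ that use $\nu$ to profit from variation among the $p_i$. Both come from estimates of $\prod_i(1+p_iy)$. The best estimate of this product in terms of $p$ and $\nu$, on the exponential scale, is in Janson (2016, equation (3.7)). We ask how much the variation is worth when the variables are driven by a $\lambda$-chain. The question now has two parts, since the $p_i$ vary both about their mean and from one step to the next.

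Chernoff bounds for expander walks go back to Gillman (1998). For $0<u<b<1$, define
$$\theta_{LP}(u,b)=\left(\frac{u+\lambda(1-u)}{1-s/b}\right)^{b}\left(\frac{1-u+\lambda u}{1-s/(1-b)}\right)^{1-b},\tag{1}$$
where $s$ is the positive root of
$$\frac{\lambda s^2}{(1-\lambda)^2u(1-u)}+s=b(1-b).\tag{2}$$
For a stationary reversible chain and one fixed set, León and Perron (2004) proved the optimal bound $\theta_{LP}(p,(1+\delta)p)^n$. Miasojedow (2014) removed reversibility.

Several bounds allow time-dependent sets. Those of Chung et al. (2012) and Saks et al. (2026, Theorem 5.3) assume a common mean. The bound of Rao and Regev (2017) uses only $\sum p_i$, and that of Fan et al. (2021) uses only the ranges of the summands. The closest result is the Bernstein inequality of Jiang et al. (2018). It involves $\nu$ through the sharp variance term $n(p-\nu)(1+\lambda)/(1-\lambda)$, but it does not give the optimal exponent for fixed $\delta$. None of these tail bounds depends on the order of the $p_i$.

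Section 2 finds the optimal exponent given $p$ and $\nu$. Sections 3 and 4 treat the order. A recurring example is the *sticky chain*: $Y_1$ is uniform on $[0,1]$, and $Y_{i+1}$ equals $Y_i$ with probability $\lambda$ and is otherwise a fresh uniform variable. With it we always take $S_i=[0,p_i]$. It is a stationary reversible $\lambda$-chain with nonnegative spectrum.

## 2 Refinement Using a Geometric Mean of Independent Cases

Fix $z>1$ and write $y=z-1$. For $0\le x\le1$, let $\rho(x)$ be the larger root of
$$\rho^2-\big(1+\lambda z+(1-\lambda)yx\big)\rho+\lambda z=0.\tag{3}$$
It increases strictly from $\rho(0)=\max(1,\lambda z)$ to $\rho(1)=z$.

The first lemma is the operator argument of León and Perron (2004), Miasojedow (2014) and Fan et al. (2021). We give the proof because Section 4 builds on it.

**Lemma 2.1** *For every $\lambda$-chain, $\mathbf Ez^X\le\prod_{i=1}^n\rho(p_i)$.*

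**Proof:** Let $H_i$ be the real $L^2$ space of the law of $Y_i$. Let $P_i:H_{i+1}\to H_i$ be conditional expectation, and let $D_i$ be multiplication by $z^{X_i}$. Write $\Pi$ for the operator that replaces a function by its mean, and put
$$R=\Pi+\sqrt\lambda\,(I-\Pi),\qquad C_i=\Pi+\lambda^{-1}(P_i-\Pi),\qquad A_i=RD_iR.$$
The operator $C_i$ fixes constants and preserves means, and $\|C_i\|\le1$. Since $P_i=RC_iR$ and $R1=1$, the Markov property gives
$$\mathbf Ez^X=\langle1,A_1C_1A_2\cdots C_{n-1}A_n1\rangle.\tag{4}$$

It remains to show that $\|A_i\|\le\rho(p_i)$. This is clear if $p_i\in\{0,1\}$. Otherwise, let $e_i=(X_i-p_i)/\sqrt{p_iq_i}$. The plane with orthonormal basis $1,e_i$ is invariant under $D_i$ and $R$. On it, $A_i$ has the matrix
$$\begin{pmatrix}1+p_iy&y\sqrt{\lambda p_iq_i}\\ y\sqrt{\lambda p_iq_i}&\lambda(1+q_iy)\end{pmatrix},\tag{5}$$
whose eigenvalues are $\rho(p_i)$ and $\lambda z/\rho(p_i)$. On the orthogonal complement, $A_i=\lambda D_i$ has norm at most $\lambda z$. ∎

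The next identity carries any estimate of $\prod_i(1+p_iy)$ over to $\lambda$-chains.

**Lemma 2.2** *For $0<\omega\le\pi$, let $y_\omega=(1-\lambda)y/(1+\lambda z-2\sqrt{\lambda z}\cos\omega)$. Then $y_\omega>0$, and*
$$\log\rho(x)=\log\rho(0)+\frac1\pi\int_0^\pi\log(1+xy_\omega)\,d\omega,\qquad0\le x\le1.\tag{6}$$

**Proof:** Put $r=\sqrt{\lambda z}/\rho(x)\le1$. By (3),
$$1+\lambda z+(1-\lambda)yx-2\sqrt{\lambda z}\cos\omega=\rho(x)(1+r^2-2r\cos\omega).$$
The logarithm of the last factor has integral zero over $[0,\pi]$. Take logarithms, integrate, and subtract the case $x=0$. ∎

**Theorem 2.3** *Let $u=(p-\nu)/(1-p)$ and $w=(1-p)/(1-u)$. For every $\lambda$-chain,*
$$P\{X\ge m\}\le(\theta_{MARKOV})^n,\qquad\text{where}\quad\theta_{MARKOV}=\theta_{LP}\Big(u,\;u+\frac{\delta p}{w}\Big)^{w}.\tag{7}$$
*The base is optimal. Fix $p,\nu,\delta$ with $p^2\le\nu<p<(1+\delta)p<1$. Then for all large $n$ there are $p_1,\dots,p_n\in[0,1]$ with exactly these values of $p$ and $\nu$ such that, for the sticky chain, $P\{X>m\}^{1/n}\to\theta_{MARKOV}$.*

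**Proof:** We have $0<u\le p$ and $0<w\le1$. The law with mass $w$ at $u$ and mass $1-w$ at 1 has first two moments $p$ and $\nu$.

By (6), $\log\rho$ has a positive third derivative on $(0,1]$. Hence it lies, on $[0,1]$, below the quadratic that is tangent to it at $u$ and agrees with it at 1. Indeed, the interpolation remainder has the sign of $(x-u)^2(x-1)$. Summing over the $p_i$ and using Lemma 2.1,
$$\mathbf Ez^X\le\prod_{i=1}^n\rho(p_i)\le z^{n(1-w)}\rho(u)^{nw}.\tag{8}$$
This moment comparison is the one in Janson (2016, Lemma 1).

Let $b=u+\delta p/w$. Then $1-w+wb=(1+\delta)p$, so $u<b<1$. Markov's inequality gives
$$P\{X\ge m\}\le\big(z^{-b}\rho(u)\big)^{nw}.$$

We now minimize over $z$. Let $a_1=u+\lambda(1-u)$ and $a_0=1-u+\lambda u$. These are the holding probabilities of the two-state chain $\mathbf 1\{Y_i\le u\}$, where $Y$ is sticky. Equation (3) for $\rho=\rho(u)$ reads
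$$(\rho/z-a_1)(\rho-a_0)=(1-\lambda)^2u(1-u).\tag{9}$$
For every $z>0$, its larger root is the Perron root of the tilted transition matrix of that chain. Thus $\log\rho$, as a function of $\log z$, is the limiting cumulant generating function. It is convex and has slope $u$ at $z=1$.

Let $\alpha$ and $\beta$ be the first and second fractions in (1). Then $\alpha-a_1=\alpha s/b>0$ and $\beta-a_0=\beta s/(1-b)>0$. By (2) and the identity $a_0a_1=\lambda+(1-\lambda)^2u(1-u)$, the product of these two numbers is the right side of (9). So $\rho=\beta$ at $z=\beta/\alpha$. Logarithmic differentiation of (9) shows that the slope there is $b$. This $z$ therefore exceeds 1 and is the minimizer. The minimum is $\alpha^b\beta^{1-b}=\theta_{LP}(u,b)$, which proves (7).

For optimality, let $k=\lfloor wn\rfloor$. Choose $h\in[0,1]$ with $(k+h)^2/(k+h^2)=wn$, and put $r=n(1-p)/(k+h)$. Take
$$q_1=\dots=q_k=r,\qquad q_{k+1}=hr,\qquad q_i=0\quad(i>k+1).$$
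If $w=1$, then $h=0$ and the entry $q_{k+1}$ is omitted. These values have the required first two moments. They lie in $[0,1]$ for large $n$, because $r\to1-u<1$.

Fix $0<u'<u$ and $b<b'<1$. For large $n$, the event $\sum_{i\le k}\mathbf 1\{Y_i\le u'\}>kb'$ implies $X>m$. The large deviation principle for finite Markov chains (Dembo and Zeitouni, 1998, Theorem 3.1.2) has as its rate function the Legendre transform just computed. Hence
$$\liminf_{n\to\infty}P\{X>m\}^{1/n}\ge\theta_{LP}(u',b')^w.$$
Let $u'\to u$ and $b'\to b$. ∎

When $\nu=p^2$, (7) is the bound of León and Perron. When $\nu>p^2$, it is strictly smaller, since $\log\rho$ is strictly concave. For example, take $\lambda=p=1/2$ and $\delta=0.2$. Then $-\log\theta_{MARKOV}$ is about $0.0067$ for $\nu=0.25$ and about $0.0134$ for $\nu=0.4$. Letting $\lambda\to0$ recovers Janson's bound.

Xia's two estimates can also be inserted into (6). The first is
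$$\sum_i\log(1+p_iy)\le Vy+n\nu\log(1+y),\qquad V=n(p-\nu).$$
When $\lambda z<1$, the average of $y_\omega$ is $(1-\lambda)y/(1-\lambda z)$. Put $\gamma=(1+\lambda)/(1-\lambda)$ and use $e^t-1\le t/(1-t/2)$. For $0<t<2/\gamma$, we get
$$\log\mathbf Ee^{t(X-np)}\le V\left(\frac{(1-\lambda)(e^t-1)}{1-\lambda e^t}-t\right)\le\frac{\gamma Vt^2}{2-\gamma t}.$$
For $x>0$, the choice $t=2x/(\gamma(2V+x))$ gives the convenient form
$$P\{X\ge np+x\}\le\exp\left(-\frac{1-\lambda}{1+\lambda}\cdot\frac{x^2}{2V+x}\right).$$

## 3 Refinement Using an Extremal Two-State Chain

From now on, $0<p_i<1$. Define
$$\ell_i=\tfrac12\log(p_i/q_i),\qquad L=\log(1/\lambda).$$
If Bernoulli variables $Z_i,Z_j$ have parameters $p_i,p_j$ and correlation $c$, then
$$P\{Z_i=1,Z_j=0\}=\sqrt{p_iq_ip_jq_j}\,\big(e^{\ell_i-\ell_j}-c\big).\tag{10}$$
So a correlation $c\ge0$ is possible exactly when $c\le e^{-|\ell_i-\ell_j|}$, and equality holds for nested events.

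Call $(p_i)$ *admissible* if $|\ell_{i+1}-\ell_i|\le L$ for all $i$. For such a sequence, there is a Markov chain $Z_1,\dots,Z_n$ on $\{0,1\}$ with parameters $p_i$ and all consecutive correlations equal to $\lambda$. We call it the *two-state chain* of the sequence. It is a $\lambda$-chain, and $Z_i,Z_j$ have correlation $\lambda^{|i-j|}$.

For $J=\{i_1<\dots<i_r\}$, put
$$W(J)=\sqrt{p_{i_1}p_{i_r}}\;\prod_{k=1}^{r-1}\Big(\sqrt{p_{i_k}p_{i_{k+1}}}+\lambda^{i_{k+1}-i_k}\sqrt{q_{i_k}q_{i_{k+1}}}\Big).$$
Multiplying transition probabilities shows that $P\{Z_i=1\text{ for all }i\in J\}=W(J)$.

**Lemma 3.1** *Suppose that $|\ell_i-\ell_j|\le L|i-j|$ for all $i,j\in J$. Then every $\lambda$-chain satisfies $P\{X_i=1\text{ for all }i\in J\}\le W(J)$.*

**Proof:** Let $i<j$ be consecutive elements of $J$, and put $\lambda'=\lambda^{j-i}$. Let $f\in H_i$ and $g\in H_j$ be unit vectors that vanish outside $S_i$ and $S_j$, respectively. Define angles in $[0,\pi/2]$ by
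$$|\mathbf Ef|=\sin\alpha,\quad|\mathbf Eg|=\sin\beta,\quad\sqrt{p_i}=\sin\alpha^*,\quad\sqrt{p_j}=\sin\beta^*.$$
By the Cauchy–Schwarz inequality, $\alpha\le\alpha^*$ and $\beta\le\beta^*$. Moreover,
$$\langle f,P_i\cdots P_{j-1}g\rangle\le\sin\alpha\sin\beta+\lambda'\cos\alpha\cos\beta=\frac{1+\lambda'}2\cos(\alpha-\beta)-\frac{1-\lambda'}2\cos(\alpha+\beta).$$

The right side increases when both angles are raised by the same amount. Raise them until one reaches its limit, say $\alpha=\alpha^*$; the other case is symmetric. The expression then increases in $\beta$ as long as $\lambda'\tan\beta\le\tan\alpha^*$. This holds up to $\beta^*$, because $\lambda'e^{\ell_j}\le e^{\ell_i}$.

Hence the operator $\mathbf 1_{S_i}P_i\cdots P_{j-1}\mathbf 1_{S_j}$ has norm at most $\sqrt{p_ip_j}+\lambda'\sqrt{q_iq_j}$. The probability in question is obtained by applying the product of these operators to $X_{i_r}$ and taking the inner product with $X_{i_1}$. These two vectors have norms $\sqrt{p_{i_r}}$ and $\sqrt{p_{i_1}}$. ∎

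**Theorem 3.2** *If $(p_i)$ is admissible, then for every $\lambda$-chain and every real $t$,*
$$\mathbf Ee^{tX}\le\mathbf Ee^{t(Z_1+\dots+Z_n)}.$$
*The right side is the upper left entry of the ordered product of the matrices (5), with $y=e^t-1$.*

**Proof:** For $t\ge0$, expand $e^{tX}=\prod_i(1+yX_i)$ and apply Lemma 3.1 to each term. For $t<0$, apply this case to the variables $1-X_i$, whose parameters are also admissible. The last assertion follows from (4), since for the two-state chain $C_ie_{i+1}=e_i$. ∎

For the event $\{X=n\}$, admissibility is not needed.

**Theorem 3.3** *Let $p_1,\dots,p_n\in(0,1)$ be arbitrary. Define $\hat p_i=1-\hat q_i$ by*
$$\frac{\hat p_i}{\hat q_i}=\min_{1\le j\le n}\lambda^{-2|i-j|}\,\frac{p_j}{q_j}.$$
*Then the maximum of $P\{X=n\}$, over all $\lambda$-chains and all sets with probabilities $p_i$, equals*
$$\sqrt{\hat p_1\hat p_n}\;\prod_{i=1}^{n-1}\Big(\sqrt{\hat p_i\hat p_{i+1}}+\lambda\sqrt{\hat q_i\hat q_{i+1}}\Big).\tag{11}$$

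**Proof:** We have $\hat\ell_i=\min_j(\ell_j+L|i-j|)$. So $(\hat p_i)$ is admissible and $\hat p_i\le p_i$. Let $\hat Z$ be its two-state chain, and let $J=\{j:\hat p_j=p_j\}$.

Given $i$, choose $j$ attaining the minimum. Then
$$\ell_j\ge\hat\ell_j\ge\hat\ell_i-L|i-j|=\ell_j.$$
So $j\in J$, and $\hat\ell$ rises by exactly $L$ at each step from $j$ to $i$. By (10), $\hat Z_j=1$ forces $\hat Z_i=1$ almost surely. Lemma 3.1 applies to $J$ and gives
$$P\{X=n\}\le W(J)=P\{\hat Z_j=1\text{ for all }j\in J\}=P\{\hat Z_1=\dots=\hat Z_n=1\}.$$
The last probability is (11).

To attain it, take independent Bernoulli variables $U_i$, independent of $\hat Z$, with parameters $(p_i-\hat p_i)/\hat q_i$. Then $Y_i=(\hat Z_i,U_i)$ is a $\lambda$-chain. The variable $X_i=\max(\hat Z_i,U_i)$ has parameter $p_i$ and is at least $\hat Z_i$. ∎

For equal parameters, (11) is the classical bound $p(p+\lambda(1-p))^{n-1}$ (Alon et al., 1995). For unequal parameters, it is the exact form of the standard estimate $\prod_i(\sqrt{p_ip_{i+1}}+\lambda)$ (Hoory et al., 2006, Section 3). The product of operator norms in Lemma 3.1 comes from the proofs of those bounds.

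Stationary homogeneous chains also attain the maxima in Theorems 3.2 and 3.3. Given an extremal chain, use the product of its $n$ state spaces. In one step, independently draw a fresh first coordinate and draw each new coordinate $i+1$ from the old coordinate $i$ by the $i$th transition kernel. The product law is stationary. The transition operator is a tensor product, so its norm on functions of mean zero is at most $\lambda$. Reading coordinate $i$ at time $i$ reproduces the extremal chain. The next section shows that reversibility, in contrast, is a real restriction.

## 4 Refinement Using a Two-Sided Estimate of the Gap

Xia's second refinement rests on the inequality of Cartwright and Field (1978), which bounds the gap between the arithmetic and geometric means from both sides. We prove an estimate of this kind for the gap in Lemma 2.1,
$$\Gamma=\sum_{i=1}^n\log\rho(p_i)-\log\mathbf Ez^X.$$
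At the minimizing $z$ of Theorem 2.3, (8) gives $P\{X\ge m\}\le(\theta_{MARKOV})^ne^{-\Gamma}$. So every lower bound on $\Gamma$ improves (7).

Fix $z>1$ and $\varepsilon>0$, and assume throughout this section that $\varepsilon\le p_i\le1-\varepsilon$. Let $\kappa=\lambda z/\rho(\varepsilon)<1$. Let $(\cos\phi_i,\sin\phi_i)$ be the top eigenvector of (5), so that
$$\tan\phi_i=\frac{\rho(p_i)-1-p_iy}{y\sqrt{\lambda p_iq_i}},\qquad0<\phi_i<\frac\pi2.$$
Let $c_i\le\lambda$ be the correlation of $X_i$ and $X_{i+1}$. Put $\phi_0=\phi_{n+1}=0$ and $c_0=c_n=0$, and define
$$d_i=1-\cos(\phi_{i+1}-\phi_i)+\Big(1-\frac{c_i}\lambda\Big)\sin\phi_i\sin\phi_{i+1},\qquad d=\sum_{i=0}^nd_i.\tag{12}$$

**Theorem 4.1** *There is a constant $M$, depending only on $\lambda,z,\varepsilon$, such that every $\lambda$-chain with $\varepsilon\le p_i\le1-\varepsilon$ satisfies*
$$\frac{1-\kappa}4\,d\le\Gamma\le Md.$$

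**Proof:** Let $v_i=\cos\phi_i+e_i\sin\phi_i$ and $N_i=A_i/\rho(p_i)$. The operator $N_i$ is positive definite and invertible. It fixes $v_i$ and has norm at most $\kappa$ on $v_i^\perp$. In the basis $X_i,1-X_i$, its restriction to the functions of $X_i$ has positive entries. By the Perron–Frobenius theorem and compactness, $1/K\le v_i\le K$ pointwise for some $K=K(\lambda,z,\varepsilon)\ge1$.

Adjoin constant states $Y_0$ and $Y_{n+1}$, with $v_0=v_{n+1}=1$ and $N_0=N_{n+1}=I$. Then $d_i=1-\langle v_i,C_iv_{i+1}\rangle$. Define
$$G_{n+1}=1,\qquad G_i=N_iC_iG_{i+1}.$$
By (4), $G_0=e^{-\Gamma}$. For $1\le i\le n$,
$$G_i=RF_i,\qquad\text{where}\quad F_i=D_iP_iF_{i+1}/\rho(p_i),\quad F_{n+1}=1.\tag{13}$$
Thus every $G_i$ is a positive function.

*Lower bound.* Let $g_i=G_i/\langle G_i,N_i^{-1}G_i\rangle^{1/2}$ and $r_i=\langle g_i,C_ig_{i+1}\rangle$. Since $N_i^{-1}G_i=C_iG_{i+1}$, the number $r_i$ is the ratio of the $i$th normalizing factor to the next. Hence $e^{-\Gamma}=\prod_{i=0}^nr_i$.

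Write $g_i=av_i+h$ with $h\perp v_i$. Then $a\ge0$ by positivity, and $a^2+\|h\|^2/\kappa\le1$. Therefore
$$\|g_i-v_i\|^2\le(1+\kappa)(1-a^2)\le\frac{1+\kappa}{1-\kappa}\big(1-\|g_i\|^2\big).\tag{14}$$
The quadratic form $Q(f,g)=\|f\|^2+\|g\|^2-2\langle f,C_ig\rangle$ is nonnegative, so $\sqrt Q$ is a seminorm. Thus
$$\sqrt{2d_i}=\sqrt{Q(v_i,v_{i+1})}\le\sqrt{Q(g_i,g_{i+1})}+\|g_i-v_i\|+\|g_{i+1}-v_{i+1}\|.$$
By (14) and the Cauchy–Schwarz inequality,
$$2d_i\le\frac{3+\kappa}{1-\kappa}\Big(Q(g_i,g_{i+1})+2-\|g_i\|^2-\|g_{i+1}\|^2\Big)\le\frac{8}{1-\kappa}(1-r_i).$$
Use $1-r_i\le-\log r_i$ and sum over $i$.

*Upper bound.* Put $T=2K$. Choose an integer $k\ge1$ and a number $\eta>0$, depending only on $\lambda,z,\varepsilon$, such that
$$\lambda^kK\sqrt{1+T^2}\le1,\qquad1-\eta-T\sqrt{2\eta}\ge\sqrt\kappa,\qquad\sqrt\kappa\,(\sqrt{2\eta}+T)\le T.$$
Call $i\in\{1,\dots,n\}$ *dropped* if $d_j>\eta$ for some $j\le n$ with $i\le j<i+k$, and *kept* otherwise. At most $kd/\eta$ indices are dropped. Every maximal run of dropped indices has length at least $k$, unless it contains 1.

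At each dropped index, replace $D_i$ by $I$, so that $N_i$ becomes $R^2/\rho(p_i)$. For the rest of the proof, $G_i$ denotes the modified function. By (13), it is still positive, $G_0\le e^{-\Gamma}$, and $\mathbf EG_i\ge\mathbf EG_{i+1}/z$. Set
$$s_i=\langle G_i,v_i\rangle,\qquad\mu_i=s_i/s_{i+1},\qquad\tau_i=\|G_i/s_i-v_i\|.$$
Since $\mathbf EG_i/K\le s_i\le K\,\mathbf EG_i$, we have
$$\mu_i\ge\frac1{zK^2}\quad(0\le i\le n),\qquad\Gamma\le-\sum_{i=0}^n\log\mu_i.\tag{15}$$

Suppose that $i$ is kept and $\tau_{i+1}\le T$. Both $\|C_iv_{i+1}-v_i\|$ and $\|C_i^*v_i-v_{i+1}\|$ are at most $\sqrt{2d_i}$. Also, $G_{i+1}/s_{i+1}-v_{i+1}$ is orthogonal to $v_{i+1}$. Taking the components of $G_i/s_{i+1}$ along $v_i$ and orthogonal to $v_i$, we obtain
$$\mu_i\ge1-d_i-\tau_{i+1}\sqrt{2d_i}\ge\sqrt\kappa,\qquad\tau_i\le\sqrt\kappa\,\big(\sqrt{2d_i}+\tau_{i+1}\big)\le T.\tag{16}$$

Next, consider a run of at least $k$ dropped indices, entered from the right with $\tau\le T$. On entry, the ratio of the standard deviation of $G$ to its mean is at most $K\sqrt{1+T^2}$. Each dropped index multiplies this ratio by at most $\lambda$. On exit it is at most 1, so $\tau\le\sqrt2K\le T$. Since $\tau_{n+1}=0$, downward induction shows that $\tau_{i+1}\le T$, and hence (16), for every kept $i$.

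On a maximal run $B$ of kept indices, (16) and Minkowski's inequality give
$$(1-\sqrt\kappa)\Big(\sum_{i\in B}\tau_{i+1}^2\Big)^{1/2}\le T+\Big(2\sum_{i\in B}d_i\Big)^{1/2}.$$
By (16) again, $-\log\mu_i\le(2d_i+\tau_{i+1}^2)/\sqrt\kappa$ for $i\in B$. So $B$ contributes $O(1+\sum_{i\in B}d_i)$ to the sum in (15). There are at most $1+kd/\eta$ such runs. Each dropped index, and the index 0, contributes at most $\log(zK^2)$.

Hence $\Gamma=O(1+d)$. Finally, $d\ge d_0=1-\cos\phi_1$, which is bounded below by a positive constant. ∎

Below, $\asymp$ and $\gtrsim$ hide positive factors that depend only on $\lambda,z,\varepsilon$. A *reversible* chain is understood to be stationary and homogeneous.

**Theorem 4.2** *Fix $p_1,\dots,p_n\in[\varepsilon,1-\varepsilon]$, and take infima over chains and sets with these probabilities.*

*(i) Over all $\lambda$-chains,*
$$\inf\Gamma\asymp1+\sum_{i=1}^{n-1}\Big[(\phi_{i+1}-\phi_i)^2+\big(\lambda-e^{-|\ell_{i+1}-\ell_i|}\big)_+\Big]=O\Big(1+\sum_{i=1}^{n-1}(p_{i+1}-p_i)^2\Big).$$

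*(ii) Over reversible $\lambda$-chains with nonnegative spectrum,*
$$\inf\Gamma\asymp1+\sum_{i=1}^{n-1}|p_{i+1}-p_i|.$$

*(iii) Every reversible $\lambda$-chain satisfies*
$$\Gamma\gtrsim1+\sum_{i=1}^{n-2}|p_{i+2}-p_i|.$$

**Proof:** On $[\varepsilon,1-\varepsilon]$, both $\phi_i$ and $\ell_i$ are Lipschitz functions of $p_i$, and $\phi_i$ is bounded away from 0. By Theorem 4.1,
$$\Gamma\asymp1+\sum_{i=1}^{n-1}\big[(\phi_{i+1}-\phi_i)^2+\lambda-c_i\big].\tag{17}$$

(i) By (10), $c_i\le\min(\lambda,e^{-|\ell_{i+1}-\ell_i|})$. A Markov chain on $\{0,1\}$ attains all these bounds at once. The $O$-estimate holds because the positive part vanishes unless $|\ell_{i+1}-\ell_i|>L$.

For a reversible chain, all the $H_i$ coincide and $C_i=C$ is self-adjoint. We claim that
$$\langle e_i,e_j\rangle\le e^{-|\ell_i-\ell_j|}\le1-|p_i-p_j|.\tag{18}$$
The first inequality follows from (10). For the second, suppose $p_i\le p_j$, and put $a=\sqrt{p_iq_j}$ and $a'=\sqrt{q_ip_j}$. Then $a+a'\le1$, so
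$$1-\frac a{a'}=\frac{p_j-p_i}{a'(a+a')}\ge p_j-p_i.$$

(ii) Here $0\le C\le I$. By polarization and (18),
$$\frac{c_i}\lambda=\langle e_i,Ce_{i+1}\rangle\le\tfrac14\|e_i+e_{i+1}\|^2\le1-\tfrac12|p_{i+1}-p_i|.$$
With (17), this gives the lower bound. The sticky chain has $c_i=\lambda e^{-|\ell_{i+1}-\ell_i|}$, and (17) gives the matching upper bound.

(iii) Since $C=C^*$, we have $\|e_i-Ce_{i+1}\|^2\le2(1-c_i/\lambda)$ and $\|Ce_{i+1}-e_{i+2}\|^2\le2(1-c_{i+1}/\lambda)$. By (18),
$$2|p_{i+2}-p_i|\le\|e_i-e_{i+2}\|^2\le4\Big(1-\frac{c_i}\lambda\Big)+4\Big(1-\frac{c_{i+1}}\lambda\Big).$$
Sum over $i$ and use (17). ∎

As an illustration, let the parameters repeat the pattern $p+h,\ p,\ p-h$ for a small $h>0$, with $n$ a multiple of 3. Then $\nu-p^2=2h^2/3$, so refinements based on $\nu$ improve the exponent by order $nh^2$. By (i), the order lowers the worst-case log moment generating function over all $\lambda$-chains by only a further $O(1+nh^2)$. For reversible chains, and so for walks on undirected expanders, (ii) and (iii) show that the further gain is of order $1+nh$.

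For sequences that are not admissible, we have determined the largest moment generating function only to the accuracy of Theorem 4.2(i). We do not know its exact value.
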